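\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hil}{\mathbb H}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
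\newcommand{\Ent}{\mathrm H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diam}{diam}

\title[Particle systems with recall and non-convex games]
{Optimal particle approximation of first-order Nash equilibria in large non-convex games with strongly monotone interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study symmetric $N$-player games whose cost is smooth and bounded below, but need not be convex or derive from a potential. The interaction is assumed to be Lipschitz and strongly Lasry--Lions monotone with respect to a bounded Lipschitz feature map into a Hilbert space, and $\alpha\in(0,1]$ denotes the ratio of the monotonicity constant to the Lipschitz constant. In such games gradient play may never become stationary. We repair this by letting each player take her gradient step from a point of her own past, selected with a heavy-tailed delay. The players' mean squared gradient, averaged over $n$ steps, is then $O(n^{-\beta}+1/N)$ with $\beta=\frac2\pi\arcsin\alpha$, uniformly in the dimension. This exponent is optimal: in high dimension, no randomized first-order particle method improves the worst-case rate by more than a power of $\log n$. At positive temperature and under a log-Sobolev inequality, the same mechanism approximates the entropic mean field equilibrium in relative entropy, at the averaged rate $n^{-\beta}$ for $n\le N$.
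\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ agents who choose strategies $\bx=(x^1,\dots,x^N)\in(\R^d)^N$, the cost of agent $i$ being
\[
F_i(\bx)=F\big(x^i,\mu^{N-1}_{\bx^{-i}}\big),\qquad \mu^{N-1}_{\bx^{-i}}:=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}.
\]
The simplest way to look for a Nash equilibrium is to let all agents perform gradient descent, possibly with noise. Tangpi and Touzi \cite{TT} analyze the resulting particle system and show that it approximates the mean field equilibrium when $F$ is strongly displacement monotone, however strong the interaction is. That hypothesis forces $F$ to be convex in $x$, and their quantitative results reach Lasry--Lions monotone costs only through convexity. They ask whether particle methods can approximate weaker notions of equilibrium when convexity is missing.

For a single agent the answer is classical. On any smooth function that is bounded below, $n$ steps of gradient descent produce a point where the squared gradient is $O(1/n)$, whatever the dimension. The same holds for potential games. For general games there is no such guarantee: even in two-player zero-sum games, finding an approximate stationary point takes exponentially many gradient evaluations \cite{BCCH}. At first sight Lasry--Lions monotonicity does not help. It puts no restriction on the landscape $F(\cdot,m)$, and it does not stop gradient descent from running forever, see Example \ref{ex}(iii).

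We show that a quantitative form of this monotonicity does restore a dimension-free guarantee, provided that the agents use their memory, and we find the best possible rate. The particle system is
\begin{equation}\label{eq:intro}
Y^i_k=X^i_{k-\tau^i_k},\qquad X^i_k=Y^i_k-\eta\,\nabla_{\!x^i}F_i(Y^1_k,\dots,Y^N_k),
\end{equation}
where the delays $\tau^i_k\ge1$ are independent and, for $\beta<1$, $\Prob[\tau^i_k>j]$ is of order $j^{-\beta}$. Each agent returns to a strategy that she has used before and takes one gradient step from there. We call \eqref{eq:intro} the \emph{particle system with recall}. For $\beta=1$ all delays equal $1$ and it is gradient descent.

\subsection{Description of the main results}
We assume that $\nabla_{\!x}F$ is Lipschitz, and that $m\mapsto F(\cdot,m)$ is $1$-Lipschitz and $\alpha$-strongly Lasry--Lions monotone for the seminorm $\|\int\phi\,d(m-m')\|$. Here $\phi$ is a bounded Lipschitz map into a Hilbert space, see Assumption \ref{ass}. The size of $\phi$, and hence of the interaction, is arbitrary. For $\alpha\in(0,1]$ put
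\[
\beta_\alpha:=\frac2\pi\arcsin\alpha .
\]
\begin{enumerate}
\item[(i)] In Theorem \ref{thm:upper} we take $\beta=\beta_\alpha$ and a cost that is bounded below. The mean squared gradient of the players, averaged over $n$ steps, is then $O(n^{-\beta_\alpha}+1/N)$. The constants are explicit and involve neither the dimension nor any functional inequality.
\item[(ii)] In Theorem \ref{thm:lower} we prove that, in high dimension, the worst-case rate $n^{-\beta_\alpha}$ cannot be improved beyond logarithmic factors. This holds for every randomized first-order method, even one that uses a very large number of weighted particles.
\item[(iii)] In Theorem \ref{thm:temp} we replace the gradient step by a Langevin step at any temperature $\sigma>0$. Under a log-Sobolev inequality, the law of the system approaches the product of entropic mean field equilibria, at the averaged rate $n^{-\beta_\alpha}$ for $n\le N$.
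\end{enumerate}
By (i) and (ii), the dimension-free number of steps needed to bring the root mean square gradient below $\varepsilon$ is, up to logarithmic factors,
\[
\varepsilon^{-\pi/\arcsin\alpha}.
\]
For $\alpha=1$ this is the familiar $\varepsilon^{-2}$ of non-convex optimization. In a non-convex game, the conditioning of the interaction thus determines the exponent.

The arcsine has a simple origin. In a game without potential, a population that travels around a loop can keep gaining from its own motion. Recall replaces the time derivative by a fractional derivative of order $\beta$, whose phase is at most $\pi\beta/2$. The interaction turns increments by an angle of at most $\arccos\alpha$. No net gain is possible when these two angles add up to at most $\pi/2$.

\subsection{Related Literature}
Displacement monotone flows are treated in \cite{TT,BDL}. For potential Lasry--Lions monotone games, the mean field Langevin dynamics converges without convexity in $x$, see \cite{HRSS,Chizat,NWS,CRW}. Without a potential, local stability was proved by Wang and Chizat \cite{WC} and, for zero-sum games, in \cite{SSMC,AW}. Mourrat and Pillaud-Vivien \cite{MPV} found a zero-sum game for which the dynamics oscillates.

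In zero-sum games, global convergence can be recovered by separating time scales \cite{Lu} or by averaging the drift over the past \cite{Kim,LM}. These are the closest predecessors of \eqref{eq:intro}. Their guarantees rest on log-Sobolev constants, which for non-convex costs can be exponentially small in the dimension or in the inverse temperature. Theorem \ref{thm:temp} shares this dependence, while Theorem \ref{thm:upper} does not.

On the complexity side, first-order equilibria of non-convex games are hard to compute in general \cite{DSZ,BCCH}. They are tractable under Minty-type conditions \cite{DDJ}, which restrict the landscape. The optimal rate for one agent is due to Carmon, Duchi, Hinder and Sidford \cite{CDHS}. We know of no earlier dimension-free polynomial rate for non-potential monotone games with an arbitrary smooth landscape.

Several of our tools have a history. The delays follow the law of Sibuya \cite{Sibuya}, whose weights discretize the fractional derivative \cite{Lubich}. Random walks that relocate to their own past appear in \cite{BR}, and time-fractional mean field games, a different model, in \cite{CD}. Lemma \ref{lem:frac} is a multiplier inequality in the spirit of Zames and Falb \cite{ZF}, whose multipliers in general require a gradient nonlinearity \cite{SK}. Its phase condition is akin to Matignon's criterion for linear fractional systems \cite{Matignon}. In the lower bound, the use of hidden random directions and of a soft projection comes from \cite{WS,CDHS}. Games of the type ``name the larger number'' are a known obstacle to oracle methods, see \cite{Assos}.

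\subsection{Outline of the rest of the paper}
Section \ref{sec:frame} fixes the notation and the notion of equilibrium. Section \ref{sec:main} defines the particle system and states the three theorems, which are proved in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:temp}.

\section{The general framework}\label{sec:frame}

\subsection{Notations}
We write $\cP_2(\R^d)$ for the set of probability measures with finite second moment, $\cW_2$ for the Wasserstein distance, $\Ent(\cdot|\cdot)$ for relative entropy and $\cL$ for the law of a random variable. The empirical measure of $\bx\in(\R^d)^N$ is $\mu^N_\bx$. We put $\la f,\mu\ra:=\int f\,d\mu$ and abbreviate the function $F(\cdot,m)$ to $F(m)$.

Let $\Hil$ be a separable real Hilbert space with scalar product $(\cdot,\cdot)$, and let $\phi:\R^d\to\Hil$ be bounded and continuous. For a finite signed measure $\mu$ we set $\|\mu\|_\phi:=\|\int\phi\,d\mu\|$.

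\subsection{Finite population game and mean field limit}
Let $F:\R^d\times\cP_2(\R^d)\to\R$, let $N\ge2$, and define $F_i$ as in the introduction.

\begin{definition}
The \emph{residuals} of a profile $\bx$ and of a measure $m\in\cP_2(\R^d)$ are
\[
\cR_N(\bx):=\frac1N\sum_{i=1}^N|\nabla_{\!x^i}F_i(\bx)|^2,\qquad \cR(m):=\int|\nabla_{\!x}F(x,m)|^2\,m(dx).
\]
We call $\bx$, or $m$, an \emph{$\varepsilon$-approximate first-order equilibrium} if its residual is at most $\varepsilon^2$.
\end{definition}

Nash equilibria and mean field equilibria have zero residual. Conversely, suppose that $\nabla_{\!x}F$ is $L$-Lipschitz in $x$ and $\cR_N(\bx)\le\varepsilon^2$. Then unilateral deviations of length at most $r$ gain at most $\varepsilon r+Lr^2/2$ on average over the players.

\section{Monotone cost functions and particle systems with recall}\label{sec:main}

\subsection{The particle system}
Fix $\beta\in(0,1]$. Let $\tau$ be the index of the first success in a sequence of independent trials, where trial $j$ succeeds with probability $\beta/j$. Put $p_j:=\Prob[\tau=j]$ and $q_j:=\Prob[\tau>j]$. The binomial series gives
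\begin{equation}\label{eq:sibuya}
\sum_{j\ge1}p_js^j=1-(1-s)^\beta\ \ (|s|\le1),\qquad
Q_n:=\sum_{j=0}^{n-1}q_j=\E[\tau\wedge n]=\prod_{j=1}^{n-1}\Big(1+\frac{1-\beta}j\Big)\le2n^{1-\beta},
\end{equation}
where the last bound uses $\sum_{j<n}1/j\le\log(2n)$.

Let $(\tau^i_k)$ be independent copies of $\tau$, independent of the initial profile $\X_0$. Set $X^i_k:=X^i_0$ for $k<0$. At step $k\ge1$ the players recall the profile $\Y_k=(Y^1_k,\dots,Y^N_k)$ and face the costs $V^i_k$, where
\[
Y^i_k:=X^i_{k-\tau^i_k},\qquad V^i_k:=F\big(\mu^{N-1}_{\Y^{-i}_k}\big).
\]
At zero temperature they move to
\begin{equation}\label{eq:zero}
X^i_k:=Y^i_k-\eta\nabla V^i_k(Y^i_k).
\end{equation}
At temperature $\sigma>0$ they use Brownian motions $W^{i,k}$, independent of each other and of everything else, and move to
\begin{equation}\label{eq:pos}
X^i_k:=Z_\eta,\quad\text{where}\quad dZ_t=-\nabla V^i_k(Z_t)\,dt+\sqrt{2\sigma}\,dW^{i,k}_t,\quad Z_0=Y^i_k.
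\end{equation}

\subsection{Assumptions and examples}

\begin{assumption}\label{ass}
There are constants $L,D>0$ and $\alpha\in(0,1]$, and a map $\phi:\R^d\to\Hil$, such that for all $x,y\in\R^d$ and $m,m',\mu,\mu'\in\cP_2(\R^d)$:
\begin{itemize}
\item[(i)] $F(m)$ has an $L$-Lipschitz gradient, and $\|\phi(x)-\phi(y)\|^2\le(L|x-y|^2)\wedge D$;
\item[(ii)] $|\la F(m)-F(m'),\mu-\mu'\ra|\le\|m-m'\|_\phi\,\|\mu-\mu'\|_\phi$;
\item[(iii)] $\la F(m)-F(m'),m-m'\ra\ge\alpha\|m-m'\|^2_\phi$.
\end{itemize}
\end{assumption}

The constant $1$ in (ii) is a normalization of $\phi$, and (iii) with $\alpha=0$ would be Lasry--Lions monotonicity. The players never use $\phi$. Condition (i), together with (ii) applied to Dirac masses $\mu,\mu'$, gives
\begin{equation}\label{eq:basic}
\|m-m'\|_\phi^2\le D\wedge L\cW_2^2(m,m'),\qquad |\nabla_{\!x}F(x,m)-\nabla_{\!x}F(x,m')|\le\sqrt L\,\|m-m'\|_\phi .
\end{equation}
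It also shows that $F(m)-F(m')$ has oscillation at most $D$.

\begin{example}\label{ex}
Let $g$ be any function with Lipschitz gradient.

\smallskip\noindent(i) Let $F(x,m)=g(x)+\big(\phi(x),\Psi(\int\phi\,dm)\big)$, where $\phi$ is bounded with bounded first and second derivatives. If $\Psi:\Hil\to\Hil$ is $\ell$-Lipschitz and $a$-strongly monotone, then Assumption \ref{ass} holds with the feature map $\sqrt\ell\,\phi$ and $\alpha=a/\ell$. The map $\Psi$ need not be linear, or a gradient.

\smallskip\noindent(ii) Let $F(m)=g+\varphi*m$ with $\varphi(x)=\int\cos(u\cdot x+\vartheta(u))\,\varsigma(du)$, where $\varsigma$ is a finite measure with finite second moment and $\cos\vartheta\ge\alpha$. The assumption holds with $\phi(x)=(u\mapsto e^{\mathrm iu\cdot x})\in L^2(\varsigma)$. The kernel $\varphi$ need not be even.

\smallskip\noindent(iii) In particular, take $d=1$ and $F(x,m)=\int\cos(x-y+\vartheta)\,m(dy)$ with $\cos\vartheta=\alpha<1$. Under gradient descent with any step size, players who start at the same point travel together forever, and their residual stays equal to $1-\alpha^2$.
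\end{example}

\subsection{Main results}
The first result is the dimension-free convergence estimate.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold. Let $\X_0$ be deterministic with empirical measure $\mu_0$, and suppose that $\Delta:=\la F(\mu_0),\mu_0\ra-\inf_xF(x,\mu_0)$ is finite. Run \eqref{eq:zero} with $\eta=1/(4L)$ and $0<\beta\le\beta_\alpha$. Then, for all $n\ge1$ and $N\ge2$,
\[
\frac1n\sum_{k=1}^n\E\big[\cR_N(\Y_k)\big]\le16L\Big(\frac{\Delta}{n^\beta}+\frac DN\Big).
\]
\end{theorem}

For the converse it is enough to consider pairwise interactions, $F(x,m)=\int K(x,y)\,m(dy)$ with $K$ of class $C^1$.

\begin{definition}
An \emph{$(n,M)$-algorithm} works in $n$ rounds. In each round it selects $M$ points of $\R^d$ and receives the values of $K$ and $\nabla K$ at all pairs of points selected so far. It then returns a measure $\widehat m\in\cP_2(\R^d)$. Each of its choices is a measurable function of the earlier answers and of a random seed.
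\end{definition}

Such an algorithm knows $F(x,m)$ and $\nabla_{\!x}F(x,m)$ at the selected points for every weighting $m$ of these points. The definition covers discretized Langevin particle systems, with or without momentum, averaging, extragradient steps, or birth and death.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$. There are $c,C>0$, depending only on $\alpha$, with the following property. Let $n\ge2$, $M\ge1$ and $d\ge Cn^{2\beta_\alpha}(\log n)^{69}\log(2M)$. For every $(n,M)$-algorithm on $\R^d$ there is a pairwise cost $F$ which satisfies Assumption \ref{ass} with this $\alpha$ and $L=D=1$, has $F(0,\delta_0)-\inf_xF(x,\delta_0)\le1$, and is such that
\[
\Prob\Big[\cR(\widehat m)\ge\frac{c}{n^{\beta_\alpha}(\log n)^{38}}\Big]\ge\frac34 .
\]
\end{theorem}

We have not tried to optimize the powers of $\log n$. To compare the two theorems, start $N=\lceil n^{\beta_\alpha}\rceil$ players at the origin, take $\beta=\beta_\alpha$, and return $\widehat m=\mu^N_{\Y_k}$ for a uniformly chosen $k\le n$. This is an $(n,N)$-algorithm. By \eqref{eq:basic} we have $\cR(\mu^N_\bx)\le2\cR_N(\bx)+2LD/N^2$. Hence $\E[\cR(\widehat m)]\le66\,n^{-\beta_\alpha}$ on the whole class of costs in Theorem \ref{thm:lower}.

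The last result concerns the global equilibrium at positive temperature. Let $\pi_m$ be the probability measure with density proportional to $e^{-F(\cdot,m)/\sigma}$. We assume that these measures are well defined and that, for some $\varrho>0$,
\begin{equation}\label{eq:LSI}
\Ent(\mu|\pi_m)\le\frac1{2\varrho}\int\Big|\nabla\log\frac{d\mu}{d\pi_m}\Big|^2d\mu\quad\text{for all }m\text{ and }\mu .
\end{equation}
By the Bakry--\'Emery and Holley--Stroock criteria \cite[Chapter 5]{BGL}, this holds as soon as $F(\delta_0)$ is a bounded perturbation of a strongly convex function.

\begin{theorem}\label{thm:temp}
Let $\sigma>0$, and let Assumption \ref{ass} and \eqref{eq:LSI} hold. There is a unique $m^\sigma\in\cP_2(\R^d)$ with $m^\sigma=\pi_{m^\sigma}$. Run \eqref{eq:pos} with $\eta=1/(4L)$ and $0<\beta\le\beta_\alpha$, from i.i.d. initial strategies with law $m_0\in\cP_2(\R^d)$. Then, for $1\le n\le N$,
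\[
\frac1n\sum_{k=1}^n\frac1N\Ent\big(\cL(\Y_k)\,\big|\,(m^\sigma)^{\otimes N}\big)\le\frac{27}{1-e^{-\varrho\sigma/(2L)}}\;\frac{\Ent(m_0|m^\sigma)+D/\sigma}{n^\beta}.
\]
\end{theorem}

The measure $m^\sigma$ is the invariant measure studied in \cite{TT}, where its small temperature limits are identified as mean field equilibria. Neither $\eta$ nor $\beta$ depends on $\sigma$ or $\varrho$. We do not claim that the rate in Theorem \ref{thm:temp} is optimal.

\section{Fractional dissipation and convergence at zero temperature}\label{sec:upper}

Throughout this section $0<\beta\le\beta_\alpha$. If a real sequence satisfies $f_k=f_0$ for $k\le0$, exchanging the sums gives
\begin{equation}\label{eq:tele}
\sum_{k=1}^n\Big(\sum_{j\ge1}p_jf_{k-j}-f_k\Big)=\sum_{k=1}^nq_{n-k}(f_0-f_k).
\end{equation}
The next inequality takes the place of the missing potential. It holds along every sequence of measures.

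\begin{lemma}\label{lem:frac}
Let $F$ satisfy Assumption \ref{ass}{\rm(ii)} and {\rm(iii)}. Let $\mu_0,\dots,\mu_n\in\cP_2(\R^d)$, and put $\mu_k:=\mu_0$ for $k<0$ and $\bar\mu_k:=\sum_{j\ge1}p_j\mu_{k-j}$. Then
\[
\sum_{k=1}^n\la F(\mu_k),\bar\mu_k-\mu_k\ra\le\sum_{k=1}^nq_{n-k}\la F(\mu_0),\mu_0-\mu_k\ra .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tele} with $f_k=\la F(\mu_0),\mu_k\ra$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{k=1}^n\la F(\mu_k)-F(\mu_0),\mu_k-\bar\mu_k\ra\ge0 .
\end{equation}
Set $\mu_k:=\mu_0$ for $k>n$ as well, and let $z_k:=\int\phi\,d(\mu_k-\mu_0)$. The multiples of the vectors $\int\phi\,d(\mu-\mu')$ form a linear subspace of $\Hil$. By (ii) and the Riesz theorem, there is a unique $w_k$ in its closure such that $\la F(\mu_k)-F(\mu_0),\mu-\mu'\ra=(w_k,\int\phi\,d(\mu-\mu'))$ for all $\mu,\mu'$. The sequences $z$ and $w$ vanish outside $\{1,\dots,n\}$. By (ii) and (iii), for all $k,l\in\mathbb Z$,
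\begin{equation}\label{eq:wz}
\|w_k-w_l\|\le\|z_k-z_l\|,\qquad(w_k-w_l,z_k-z_l)\ge\alpha\|z_k-z_l\|^2 .
\end{equation}

For finitely supported sequences $u,v$ in $\Hil$, define $\cE(u,v):=\sum_{k\in\mathbb Z}(u_k,v_k-\sum_jp_jv_{k-j})$. The left side of \eqref{eq:goal} is $\cE(w,z)$. Split $\cE=\cS+\cA$ into its symmetric and antisymmetric parts, so that
\[
\cS(u,v)=\frac12\sum_{k\in\mathbb Z}\sum_{j\ge1}p_j\,(u_k-u_{k-j},v_k-v_{k-j}).
\]
Put $u:=w-\alpha z$. Summing \eqref{eq:wz} with the weights $p_j$ yields
\begin{equation}\label{eq:u}
\cS(u,z)\ge0,\qquad\cS(u,u)=\cS(w,w)-2\alpha\cS(w,z)+\alpha^2\cS(z,z)\le(1-\alpha^2)\cS(z,z).
\end{equation}
If $\alpha=1$ then $u=0$, and $\cE(w,z)=\cS(z,z)\ge0$.

Let $\alpha<1$, so that $\beta<1$. By Parseval's identity and \eqref{eq:sibuya}, the form $\cE$ has Fourier symbol $a(t)=(1-e^{\mathrm it})^\beta$. The symbols of $\cS$ and $\cA$ are $\operatorname{Re}a$ and $\mathrm i\operatorname{Im}a$. Since $\operatorname{Re}(1-e^{\mathrm it})\ge0$, we have $|\operatorname{Im}a|\le\tan(\pi\beta/2)\operatorname{Re}a$. The Cauchy--Schwarz inequality then gives
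\[
|\cA(u,z)|\le\tan(\pi\beta/2)\,\cS(u,u)^{1/2}\cS(z,z)^{1/2}.
\]
Together with \eqref{eq:u}, this shows that
\[
\cE(w,z)=\alpha\cS(z,z)+\cS(u,z)+\cA(u,z)\ge\Big(\alpha-\sqrt{1-\alpha^2}\,\tan\frac{\pi\beta}2\Big)\cS(z,z).
\]
The last factor in parentheses is nonnegative because $\sin(\pi\beta/2)\le\alpha$.
\end{proof}

We now apply this inequality to each realization of the particle system. From here on $\mu_k:=\mu^N_{\X_k}$ and $\nu_k:=\mu^N_{\Y_k}$. For a function $U$, the average gain at step $k$ relative to $U$ is
\[
G_k(U):=\frac1N\sum_{i=1}^N\la V^i_k-U,\delta_{Y^i_k}-\delta_{X^i_k}\ra .
\]

\begin{lemma}\label{lem:gain}
Let Assumption \ref{ass} hold. Consider either \eqref{eq:zero} with deterministic $\X_0$ and $U=0$, or \eqref{eq:pos} with $U=F(m)$ for a fixed $m\in\cP_2(\R^d)$. Then
\[
\sum_{k=1}^n\E[G_k(U)]\le\sum_{k=1}^nq_{n-k}\E\la F(\mu_0)-U,\mu_0-\mu_k\ra+\frac32\sum_{k=1}^n\E\|\mu_k-\nu_k\|^2_\phi+\frac{2nD}N .
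\]
\end{lemma}

\begin{proof}
All the terms below are integrable. In the first case they take finitely many values, and in the second they are bounded. The cost $F-U$ still satisfies (ii) and (iii), so we rename it $F$ and write $G_k$ for the gain.

We have $\|\mu^{N-1}_{\Y^{-i}_k}-\nu_k\|_\phi\le\sqrt D/N$. Hence (ii) gives $G_k\le\la F(\nu_k),\nu_k-\mu_k\ra+D/N$. Next,
\begin{align*}
\la F(\nu_k),\nu_k-\mu_k\ra={}&\la F(\mu_k),\bar\mu_k-\mu_k\ra+\la F(\nu_k)-F(\mu_k),\nu_k-\mu_k\ra\\
&+\la F(\mu_k)-F(\bar\mu_k),\nu_k-\bar\mu_k\ra+\la F(\bar\mu_k),\nu_k-\bar\mu_k\ra .
\end{align*}
With $a=\|\nu_k-\mu_k\|_\phi$ and $b=\|\nu_k-\bar\mu_k\|_\phi$, the second and third terms add up to at most $a^2+(a+b)b\le\frac32(a^2+b^2)$.

Given the history up to step $k-1$, the variables $Y^i_k$ are independent and $\nu_k$ has mean $\bar\mu_k$. The fourth term therefore has zero expectation. Each $\phi(Y^i_k)$ has conditional variance at most $D/2$, so $\E[b^2]\le D/(2N)$. We sum over $k$ and bound the sum of the first terms by Lemma \ref{lem:frac}.
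\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The gradient of $V^i_k$ is $L$-Lipschitz and $L\eta=1/4$. Thus
\[
G_k(0)\ge\eta\Big(1-\frac{L\eta}2\Big)\cR_N(\Y_k)=\frac{7\eta}8\cR_N(\Y_k),\qquad\|\mu_k-\nu_k\|_\phi^2\le L\eta^2\cR_N(\Y_k)=\frac\eta4\cR_N(\Y_k).
\]
Moreover $\la F(\mu_0),\mu_0-\mu_k\ra\le\Delta$. Lemma \ref{lem:gain} now gives
\[
\frac\eta2\sum_{k=1}^n\E[\cR_N(\Y_k)]\le Q_n\Delta+\frac{2nD}N,
\]
and the claim follows from \eqref{eq:sibuya}.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

This section proves Theorem \ref{thm:lower}. In the game that we build, a strategy encodes a random bid, and a player is rewarded for outbidding the others. An algorithm can discover only one new bid per round. A weak imitation term ensures that no population is close to stationary until it has found the highest bid.

Let $\beta:=\beta_\alpha$, and note that $\alpha\ge\beta$. Fix an integer $J\ge J_0\vee\beta^{-1}$, where $J_0$ is an absolute constant, large enough for the numerical inequalities below. Put
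\[
A:=2^{J\beta/2},\qquad\Lambda:=J^3,\qquad\lambda:=J^{-10},\qquad\kappa:=J^{-11},\qquad R:=J^{12}A,\qquad\zeta:=\frac\lambda{9R^2}.
\]

\subsection{A bidding game}
The cost of bidding $s$ against $s'$ is $B(s,s'):=-(s-s')_+^\beta$. For finitely supported signed measures $\gamma,\gamma'$ on $\R$ of total mass zero, let $\cB(\gamma,\gamma'):=\iint B\,d\gamma\,d\gamma'$.

\begin{lemma}\label{lem:sector}
We have $\cB(\gamma,\gamma)\ge0$ and $|\cB(\gamma,\gamma')|\le\alpha^{-1}\cB(\gamma,\gamma)^{1/2}\cB(\gamma',\gamma')^{1/2}$.
\end{lemma}

\begin{proof}
By continuity we may assume that $\beta<1$. For $\operatorname{Re}u\ge0$ one has the classical formula $\int_0^\infty(1-e^{-uy})y^{-1-\beta}dy=\beta^{-1}\Gamma(1-\beta)u^\beta$. Let $\vartheta:=\pi(1-\beta)/2$, so that $\cos\vartheta=\alpha$. For real $s$, the real part of $e^{\mathrm i\vartheta}(-\mathrm is)^\beta$ is $\sin(\pi\beta)s_+^\beta$. Since $\gamma$ and $\gamma'$ have mass zero, it follows that for some $c_\beta>0$,
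\[
\cB(\gamma,\gamma')=c_\beta\operatorname{Re}\Big[e^{\mathrm i\vartheta}\int_0^\infty\widehat\gamma(y)\,\overline{\widehat{\gamma'}(y)}\,\frac{dy}{y^{1+\beta}}\Big],\qquad\widehat\gamma(y):=\int e^{\mathrm isy}\gamma(ds).
\]
In particular $\cB(\gamma,\gamma)=c_\beta\,\alpha\int_0^\infty|\widehat\gamma|^2y^{-1-\beta}dy$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

The admissible bids are the leaves of a binary tree of depth $J$. We place the leaf $b\in\{0,1\}^J$ at the point $\sum_ib_i(2+1/J)^{J-i}$, and call $S\subset\R$ the set of these points. For an internal node $v$ of height $j\in\{1,\dots,J\}$, let $S_v$ be the set of leaves below $v$, with left half $S^-_v$ and right half $S^+_v$. Put
\[
T_v:=S^+_v\cup\{\max S^-_v\},\qquad a_v:=2^{j\beta/2}\in[1,A].
\]
Summing a geometric series gives $\diam S_v\le2^{j+1}$ and $\min S^+_v-\max S^-_v\ge2^j/(4J)$. The kernel $B$ is nonincreasing in its first argument, and
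\begin{align}
|B(s,s'')-B(s',s'')|&\le|s-s'|^\beta\le2a_v^2&&\text{for }s,s'\in S_v,\ s''\in S,\label{eq:B1}\\
B(s,s'')-B(s',s'')&\ge\beta\,2^{(j+1)(\beta-1)}\frac{2^j}{4J}\ge\frac{a_v^2}{8J^2}&&\text{for }s,s''\in S^-_v,\ s'\in S^+_v.\label{eq:B2}
\end{align}

Let $\psi$ equal $0$ on $(-\infty,0]$, $\sin^2$ on $[0,\pi/2]$, and $1$ on $[\pi/2,\infty)$. Given a vector $t=(t_v)$ indexed by the internal nodes, walk down from the root and turn right at $v$ with probability $\theta_v:=\psi((t_v-1)/a_v)$. Let $P_t$ be the law of the leaf that is reached. Then $\sum_vP_t(S_v)=J$. As a function of $t_v$, the probability $\theta_v$ satisfies $0\le\theta'_v\le1/a_v$ and $|\theta''_v|\le2/a_v^2$. Here and below, second derivatives of $C^{1,1}$ functions are understood almost everywhere.

For a scalar or vector valued function $h$ on $S$, put $E_h(t):=\sum_sP_t(s)h(s)$. Let $h^-_v$ and $h^+_v$ be the means of $h$ for the walks started at the left and right children of $v$. Then
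\begin{equation}\label{eq:D1}
\partial_vE_h=P_t(S_v)\,\theta'_v\,(h^+_v-h^-_v),\qquad\sum_v|\partial_vE_h|\le J\max_v\frac{\diam h(S_v)}{a_v}.
\end{equation}
Suppose that $\diam h(S_v)\le3a_v^2$ for all $v$. Then $|\partial_v^2E_h|\le6P_t(S_v)$. If $u$ lies strictly below $v$, then $a_u\le a_v$. Hence $|\partial_u\partial_vE_h|$ is at most $3P_t(S_v)$ times the probability of visiting $u$ from the relevant child of $v$. For fixed $v$ these probabilities sum to at most $2J$. In this case, therefore,
\begin{equation}\label{eq:D2}
\sum_v|\partial_vE_h|\le3JA,\qquad\sum_{u,v}|\partial_u\partial_vE_h|\le6J+12J^2\le18J^2 .
\end{equation}

\subsection{The cost function}
Let $(e_v)$ be unit vectors of $\R^d$, one for each internal node, such that
\begin{equation}\label{eq:coh}
|e_u\cdot e_v|\le\zeta\quad\text{for }u\ne v .
\end{equation}
For $y\in\R^d$ put $t(y):=(e_v\cdot y)_v$ and write $P_y$ for $P_{t(y)}$. Let $\omega$ be the odd function with $\omega'(r)=(|r|-2)_+\wedge1$. It vanishes on $[-2,2]$, and $|r-\omega(r)|\le5/2$. Define
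\[
\xi(y):=y-\sum_vc_v(y)e_v,\qquad c_v(y):=\omega(e_v\cdot y)+\Lambda P_y(T_v).
\]
Fix a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ that equals $r$ on $[0,1]$ and is constant on $[2,\infty)$. The map $\Pi x:=R\chi(|x|/R)\,x/|x|$ is the identity for $|x|\le R$ and takes values in the ball of radius $2R$. It is $1$-Lipschitz, and its derivative is $C_0/R$-Lipschitz for an absolute constant $C_0$. The kernel of our game is
\begin{equation}\label{eq:K}
K(x,x'):=\sum_{s,s'\in S}P_{\Pi x}(s)B(s,s')P_{\Pi x'}(s')+\kappa\,\xi(\Pi x)\cdot\xi(\Pi x')+\frac\lambda2|x|^2 .
\end{equation}

We record some estimates for $|y|\le2R$. By \eqref{eq:coh}, any family of at most $9R^2$ vectors $e_v$ has a Gram matrix of norm at most $2$. Over such a family, $\sum(e_v\cdot y)^2\le8R^2$. Consequently the set $I(y):=\{v:|e_v\cdot y|\ge1\}$ has at most $8R^2$ elements, and both bounds apply to it. Since $\sum_vP_y(T_v)\le J$, we get
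\begin{equation}\label{eq:xi}
\sum_v|c_v(y)|\le9R^2,\qquad|\xi(y)|\le2R+4R+\Lambda J\le7R,\qquad|e_v\cdot\xi(y)+\Lambda P_y(T_v)|\le\tfrac52+9R^2\zeta\le3 .
\end{equation}

Now let $F(x,m):=\int K(x,x')\,m(dx')$, fix $m\in\cP_2(\R^d)$, and put
\[
z:=\int P_{\Pi x}\,m(dx),\qquad\bar\xi:=\int\xi(\Pi x)\,m(dx),\qquad r_v:=-e_v\cdot\bar\xi .
\]
By \eqref{eq:xi} we have $|r_v-\Lambda z(T_v)|\le3$, and so $|r_v|\le2\Lambda$. We can write $F(x,m)=g(\Pi x)+\frac\lambda2|x|^2$, where
\begin{gather*}
g(y):=f(t(y))+\kappa\,y\cdot\bar\xi,\qquad f(t):=E_h(t)+\kappa\sum_vr_v\,\omega(t_v),\\
h(s):=\sum_{s'}B(s,s')z(s')+\kappa\Lambda\sum_{v:\,s\in T_v}r_v .
\end{gather*}
A leaf belongs to at most $J$ of the sets $T_v$, so the second term of $h$ is bounded by $2\kappa\Lambda^2J=2J^{-4}$. With \eqref{eq:B1}, this shows that \eqref{eq:D2} applies to $h$. Splitting $r_v$ into $\Lambda z(T_v)$ and a remainder gives $|\sum_vr_v\omega'(e_v\cdot y)e_v|\le\Lambda J+12R\le13R$. Recalling that $\kappa R=JA$, we obtain for $|y|\le2R$
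\begin{equation}\label{eq:g}
\sum_v|\partial_vf(t(y))|\le9R^2,\qquad|\nabla g(y)|\le23JA,\qquad\|\nabla^2g(y)\|\le18J^2+4\kappa\Lambda .
\end{equation}

\begin{lemma}\label{lem:class}
The cost $F$ satisfies Assumption \ref{ass} with the given $\alpha$ and the constants $L_0:=3J^3$ and $D_0:=J^{14}A^2$. Moreover $F(0,\delta_0)-\inf_xF(x,\delta_0)\le D_0$.
\end{lemma}

\begin{proof}
Equip the measures of mass zero on $S$ with the Hilbert seminorm $\cB(\gamma,\gamma)^{1/2}$. In the direct sum of the resulting Hilbert space and $\R^d$, set
\[
\phi(x):=\big(\alpha^{-1/2}(P_{\Pi x}-\delta_0),\ \kappa^{1/2}\xi(\Pi x)\big).
\]
Conditions (ii) and (iii) follow from Lemma \ref{lem:sector} and the Cauchy--Schwarz inequality. By \eqref{eq:g}, the gradient of $F(m)$ is $20J^2$-Lipschitz.

The squared seminorm of $\delta_s-\delta_{s'}$ is $|s-s'|^\beta$. So \eqref{eq:B1} and \eqref{eq:D1} show that $y\mapsto P_y$ is $\sqrt2J$-Lipschitz. We also apply \eqref{eq:D1} to the function $s\mapsto\sum_{v:s\in T_v}e_v$, which is bounded by $J$. It shows that $\xi$ is Lipschitz on the ball of radius $2R$, with constant at most $1+2+2\Lambda J^2\le3J^5$.

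Since $\alpha^{-1}\le J$, the squared Lipschitz constant of $\phi$ is at most $2J^3+9\kappa J^{10}\le L_0$. The squared diameter of its range is at most $2JA^2+196\kappa R^2\le D_0$. Finally, the sum of the first two terms of \eqref{eq:K} is bounded in absolute value by $2A^2+49\kappa R^2\le D_0/2$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:nostat}
If $z(\{\max S\})\le1/2$, then $\cR(m)\ge\lambda^2/(4J)$.
\end{lemma}

\begin{proof}
\textbf{1.} We first find a node $v$ such that
\begin{equation}\label{eq:node}
z(S^-_v)\ge\frac1{2J}\quad\text{and}\quad z(T_v)\ge\frac1{2J}.
\end{equation}
Start at the root. If both halves of the current node have mass at least $1/(2J)$, stop. Otherwise move to a child whose sibling has mass less than $1/(2J)$. If we never stop, we reach a leaf of mass greater than $1/2$. This leaf is not $\max S$, so it equals $\max S^-_v$ for some $v$, and this $v$ satisfies \eqref{eq:node}.

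By \eqref{eq:B2}, \eqref{eq:node} and the monotonicity of $B$, we have for every $t$
\begin{equation}\label{eq:push}
h^-_v-h^+_v\ge\frac{a_v^2}{16J^3}-\frac4{J^4}\ge\frac{a_v^2}{32J^3},\qquad\kappa r_v\ge\kappa\Big(\frac{J^2}2-3\Big)\ge4\lambda .
\end{equation}

\noindent\textbf{2.} By \eqref{eq:node}, the set of $x$ with $P_{\Pi x}(S^-_v)\ge1/(4J)$ has $m$-measure at least $1/(4J)$. It remains to show that $|\nabla_{\!x}F(x,m)|\ge\lambda$ on this set. If $|x|\ge R$, then \eqref{eq:g} gives $|\nabla_{\!x}F(x,m)|\ge\lambda R-23JA\ge\lambda$.

Let $|x|<R$, so that $\Pi$ is the identity near $x$, and write $t=t(x)$. Then
\[
e_v\cdot\nabla_{\!x}F(x,m)=\partial_vf(t)+\sum_{u\ne v}\partial_uf(t)\,e_u\cdot e_v-\kappa r_v+\lambda t_v .
\]
The sum over $u\ne v$ is at most $9R^2\zeta=\lambda$ in absolute value. Hence, by \eqref{eq:D1} and \eqref{eq:push},
\begin{equation}\label{eq:dir}
-e_v\cdot\nabla_{\!x}F(x,m)\ge P_x(S_v)\,\theta'_v\,\frac{a_v^2}{32J^3}+4\lambda\big(1-\omega'(t_v)\big)-\lambda t_v-\lambda .
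\end{equation}
The first two terms are nonnegative. So the right side is at least $\lambda$ when $t_v\le-2$. The same is true when $|t_v|\le2$, because then $\omega'(t_v)=0$.

Let $t_v>2$ and $\varphi:=(t_v-1)/a_v$. Since $P_x(S_v)(1-\theta_v)\ge1/(4J)$, we have $\varphi<\pi/2$ and $P_x(S_v)\cos\varphi\ge1/(4J)$. Also $\sin\varphi\ge2\varphi/\pi\ge t_v/(\pi a_v)$. As $\theta'_v=2\sin\varphi\cos\varphi/a_v$, the first term of \eqref{eq:dir} is at least $t_v/(64\pi J^4)\ge2\lambda t_v$. The right side of \eqref{eq:dir} is again at least $\lambda$.
\end{proof}

\subsection{Hiding the highest bid}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J$ be the least integer with $J\ge J_0\vee\beta^{-1}$ and $2^J\ge n+2$. We normalize the game by replacing $K$ with $D_0^{-1}K(b\,\cdot,b\,\cdot)$, where $b^2=D_0/L_0$. By Lemma \ref{lem:class} the new game belongs to the class of the theorem, and residuals are divided by $L_0D_0$. The bound of Lemma \ref{lem:nostat} becomes
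\[
\frac{\lambda^2}{4JL_0D_0}=\frac1{12\,J^{38}\,2^{J\beta}}\ge\frac c{n^\beta(\log n)^{38}}.
\]
This fixed change of scale maps $(n,M)$-algorithms to $(n,M)$-algorithms. It is therefore enough to find $(e_v)$ satisfying \eqref{eq:coh} such that, with probability at least $3/4$, the output for the kernel \eqref{eq:K} satisfies the hypothesis of Lemma \ref{lem:nostat}.

\smallskip\noindent\textbf{1.} Write $S=\{s_0<\dots<s_{2^J-1}\}$. Give the number $i$ to the node $v$ with $\max S^-_v=s_{i-1}$ and $\min S^+_v=s_i$. For $i\ge1$ the walk can end at $s_i$ only if $\theta_i>0$, and $\min T_i=s_{i-1}$.

Let $K_l$ be the kernel \eqref{eq:K} with $e_i$ replaced by $0$ for all $i>l$. Consider the open set
\[
O_l:=\{x:\ |e_i\cdot\Pi x|<1\text{ for all }i\ge l\},
\]
which increases with $l$. For $x\in O_l$ we have $\theta_i=0$ for all $i\ge l$. So $P_{\Pi x}$ is carried by $\{s_0,\dots,s_{l-1}\}$, and $c_i(\Pi x)=0$ for $i>l$. It follows that $K=K_l$ on $O_l\times O_l$.

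\smallskip\noindent\textbf{2.} Draw the vectors $e_i$ independently and uniformly on the unit sphere. Consider an auxiliary run of the algorithm in which round $l$ is answered with $K_l$. In this run, the points of round $l$ are independent of $(e_i)_{i\ge l}$, and the output $\widehat m$ is independent of $e_*:=e_{2^J-1}$. We claim that the following three events hold together with probability at least $3/4$:
\begin{itemize}
\item[(a)] condition \eqref{eq:coh} holds;
\item[(b)] for each $l\le n$, the points of round $l$ belong to $O_l$;
\item[(c)] $\widehat m\{x:|e_*\cdot\Pi x|\ge1\}\le1/2$.
\end{itemize}
A uniform unit vector $e$ satisfies $\Prob[|e\cdot y|\ge r|y|]\le2\exp(-dr^2/2)$ for $y\ne0$, see \cite[Lemma 2.2]{Ball}. We use union bounds for (a) and (b), and Markov's inequality for (c). The total probability of failure is at most
\[
4^J\exp(-d\zeta^2/2)+\big(2^{J+1}nM+4\big)\exp\big(-d/(8R^2)\big).
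\]
Since $8R^2\le\zeta^{-2}=81J^{68}2^{2J\beta}$, this is at most $1/4$ under our hypothesis on $d$, for a suitable $C$.

\smallskip\noindent\textbf{3.} On the event (b), Step 1 and induction on $l$ show that the auxiliary run coincides with the true run. On the event (c), the output satisfies $z(\{\max S\})\le1/2$. By Fubini's theorem, there is a family $(e_i)$ satisfying (a) for which (b) and (c) hold with probability at least $3/4$ over the seed.
\end{proof}

\section{Positive temperature: convergence and propagation of chaos}\label{sec:temp}

The particle system is not Markovian, and different players recall different times. We therefore follow the entropy of one player conditionally on the history of all the others.

We use two standard facts about the Langevin diffusion in a fixed potential $F(m)$, see \cite[Section 11.2]{AGS} and \cite[Section 5.2]{BGL}. Let $\rho\in\cP_2(\R^d)$ be its initial law, with $\Ent(\rho|\pi_m)<\infty$, and let $\rho'$ be its law at time $\eta$. Under \eqref{eq:LSI},
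\begin{equation}\label{eq:langevin}
\cW_2^2(\rho,\rho')\le\eta\sigma\big[\Ent(\rho|\pi_m)-\Ent(\rho'|\pi_m)\big],\qquad\Ent(\rho'|\pi_m)\le e^{-2\varrho\sigma\eta}\,\Ent(\rho|\pi_m).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:temp}]
The probability measures $m\le e^{D/\sigma}\pi_{\delta_0}$ form a convex, weakly compact set. It lies in $\cP_2(\R^d)$ because \eqref{eq:LSI} implies Gaussian tails. By Assumption \ref{ass}(ii), the map $m\mapsto\pi_m$ is continuous from this set to itself, so it has a fixed point by Schauder's theorem. Two fixed points $m,m'$ satisfy $\sigma\Ent(m|m')+\sigma\Ent(m'|m)=-\la F(m)-F(m'),m-m'\ra\le0$, and hence coincide.

Put $U:=F(m^\sigma)$. We may assume that $\Ent(m_0|m^\sigma)<\infty$. Let $\cI_k$ be the $\sigma$-field generated by $(X^j_l)_{l<k}$ and $(\tau^j_l)_{l\le k}$ for $j\ge2$. The cost $V^1_k$ and its Gibbs measure $\pi_k$ are $\cI_k$-measurable. Thus $\rho'_k:=\cL(X^1_k|\cI_k)$ is obtained from $\rho_k:=\cL(Y^1_k|\cI_k)$ by running the Langevin diffusion in $V^1_k$.

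Set $s_k:=\E\,\Ent(\rho'_k|m^\sigma)$ for $k\ge1$, and $s_k:=\Ent(m_0|m^\sigma)$ for $k\le0$. The difference $\sigma\Ent(\rho|\pi_k)-\sigma\Ent(\rho|m^\sigma)$ equals $\la V^1_k-U,\rho\ra$ up to a term that does not depend on $\rho$. By exchangeability,
\begin{equation}\label{eq:Dk}
\cD_k:=\sigma\E\big[\Ent(\rho_k|\pi_k)-\Ent(\rho'_k|\pi_k)\big]=\E[G_k(U)]+\sigma\big(\E\,\Ent(\rho_k|m^\sigma)-s_k\big).
\end{equation}
All these entropies are finite, by induction from \eqref{eq:langevin} and \eqref{eq:mix} below.

For $j\ge2$, let $\widetilde X^j_k$ be the outcome of \eqref{eq:pos} with the same Brownian motion, but with $Y^1_k$ replaced by $0$ in the definition of $V^j_k$. By \eqref{eq:basic}, this replacement changes the drift by at most $\sqrt{LD}/(N-1)$.

\medskip\noindent\textbf{1.} We first bound the information that the other players acquire about player $1$. Let $l\le k$, and condition on $\cI_k$, $Y^1_k$ and $X^1_l$. By Girsanov's theorem, the relative entropy of the law of $(X^j_k)_{j\ge2}$ with respect to that of $(\widetilde X^j_k)_{j\ge2}$ is at most
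\[
(N-1)\,\frac\eta{4\sigma}\,\frac{LD}{(N-1)^2}\le\frac D{8\sigma N}=:\iota .
\]
The second of these laws is $\cI_k$-measurable. Therefore the conditional mutual information of $X^1_l$ and $(X^j_k)_{j\ge2}$ given $\cI_k$ is at most $\iota$. The delays of step $k+1$ are independent of the past, so the chain rule gives
\[
\E\,\Ent\big(\cL(X^1_l|\cI_{k+1})\,\big|\,m^\sigma\big)\le\E\,\Ent\big(\cL(X^1_l|\cI_k)\,\big|\,m^\sigma\big)+\iota .
\]
Now $\rho_k=\sum_jp_j\cL(X^1_{k-j}|\cI_k)$, and $X^1_0$ is independent of $\cI_1$. We iterate the last inequality at most $j\wedge n$ times in the $j$-th term. Convexity of the entropy then yields, for $k\le n$,
\begin{equation}\label{eq:mix}
\E\,\Ent(\rho_k|m^\sigma)\le\sum_{j\ge1}p_js_{k-j}+Q_n\iota .
\end{equation}

\medskip\noindent\textbf{2.} We next bound the displacement of the population in step $k$. Put
\[
u^i:=\phi(X^i_k)-\phi(Y^i_k),\qquad\Sigma:=\frac1N\sum_{i=1}^Nu^i,\qquad\widetilde\Sigma:=\frac1N\sum_{j=2}^N\big(\phi(\widetilde X^j_k)-\phi(Y^j_k)\big).
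\]
Gr\"onwall's inequality gives $\|\phi(X^j_k)-\phi(\widetilde X^j_k)\|\le(e^{L\eta}-1)\sqrt D/(N-1)$, whence $\|\Sigma-\widetilde\Sigma\|\le2\sqrt D/N$. Given $\cI_k$, the variables $u^1$ and $\widetilde\Sigma$ are independent. Writing $\bar u:=\E[u^1|\cI_k]$ and using exchangeability, we find
\[
\E\|\Sigma\|^2=\E(u^1,\Sigma)\le\E(\bar u,\widetilde\Sigma)+\frac{2D}N\le\E(\bar u,\Sigma)+\frac{4D}N\le\frac12\E\|\bar u\|^2+\frac12\E\|\Sigma\|^2+\frac{4D}N .
\]
Here $\|\Sigma\|=\|\mu_k-\nu_k\|_\phi$ and $\|\bar u\|=\|\rho'_k-\rho_k\|_\phi$. By \eqref{eq:basic} and \eqref{eq:langevin},
\begin{equation}\label{eq:disp}
\E\|\mu_k-\nu_k\|^2_\phi\le\frac14\cD_k+\frac{8D}N .
\end{equation}

\medskip\noindent\textbf{3.} We sum \eqref{eq:Dk} over $k\le n$. For the gains we use Lemma \ref{lem:gain}, the estimate \eqref{eq:disp} and $\la F(\mu_0)-U,\mu_0-\mu_k\ra\le D$. For the entropies we use \eqref{eq:mix}, \eqref{eq:tele} and $s_k\ge0$. This gives
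\[
\frac58\sum_{k=1}^n\cD_k\le Q_n\Big(D+\sigma s_0+\frac{nD}{8N}\Big)+\frac{14nD}N .
\]
Since $n\le N$, it follows from \eqref{eq:sibuya} that $\frac1n\sum_k\cD_k\le26(\sigma s_0+D)n^{-\beta}$. By \eqref{eq:langevin},
\begin{equation}\label{eq:logit}
\frac1n\sum_{k=1}^n\E\,\Ent(\rho_k|\pi_k)\le\frac{26}{1-e^{-\varrho\sigma/(2L)}}\;\frac{s_0+D/\sigma}{n^\beta}.
\end{equation}

\medskip\noindent\textbf{4.} It remains to pass from $\pi_k$ to $m^\sigma$. We have the identity
\[
\sigma\Ent(\rho_k|\pi_k)-\sigma\Ent(m^\sigma|\pi_k)=\sigma\Ent(\rho_k|m^\sigma)+\la V^1_k-U,\rho_k-m^\sigma\ra .
\]
By exchangeability and Assumption \ref{ass}(ii) and (iii), the expectation of the last term is
\[
\frac1N\sum_{i=1}^N\E\la V^i_k-U,\delta_{Y^i_k}-m^\sigma\ra\ge\E\la F(\nu_k)-F(m^\sigma),\nu_k-m^\sigma\ra-\frac DN\ge-\frac DN .
\]
Hence $\E\,\Ent(\rho_k|m^\sigma)\le\E\,\Ent(\rho_k|\pi_k)+D/(\sigma N)$. Finally, the chain rule, convexity and exchangeability give
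\[
\Ent\big(\cL(\Y_k)\,\big|\,(m^\sigma)^{\otimes N}\big)=\sum_{i=1}^N\E\,\Ent\big(\cL(Y^i_k|Y^1_k,\dots,Y^{i-1}_k)\,\big|\,m^\sigma\big)\le N\,\E\,\Ent(\rho_k|m^\sigma).
\]
The theorem follows from \eqref{eq:logit} and $1/N\le n^{-\beta}$.
\end{proof}

\end{document}
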